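# Sharper Convergence Rates for a Three-Term Hestenes-Stiefel Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Abubakar et al. proved that their three-term Hestenes-Stiefel projection method for monotone equations on a convex set $\Omega\subset\mathbb R^n$ satisfies $\liminf\|G(v_t)\|=0$. Standard arguments improve this to the rate $t^{-1/2}$ for the best residual. We go beyond that exponent without changing the method. We assume monotonicity, local Lipschitz continuity, solvability, and a constraint qualification that holds if $\Omega=\mathbb R^n$ or some solution is interior to $\Omega$. Then $\liminf t^{1/2+\eta}\|G(v_t)\|=0$ for $\eta=\ln(n+1)/(10n)$, and the order $(\ln n)/n$ is optimal. If $G$ and $\Omega$ are also semialgebraic or subanalytic, the residuals are summable, the trajectory has finite length, and the best residual is $O(t^{-1-\delta})$ for some $\delta>0$. In that case the exponent usually derived from a Hölder error bound is doubled, and the new rate is sharp up to logarithms. Without the constraint qualification, no uniform exponent above $1/2$ is possible.

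**INDEX TERMS** Derivative-free projection method, monotone equations, convergence rate, finite length, o-minimal structures.

## I. INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $G:\mathbb R^n\to\mathbb R^n$ be monotone. This article concerns the problem

$$G(v)=0,\qquad v\in\Omega. \tag{1}$$

For large $n$, problem (1) is often solved by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. Abubakar et al. [1] did so with a modification of the three-term direction of Baluch et al. [3]. Their main theorem [1, Theorem 9] gives $\liminf\|G(v_t)\|=0$ for monotone Lipschitz $G$. Later work on related methods weakened monotonicity [4] or removed Lipschitz continuity [5].

The general rates known for such methods come from square summability of the residuals and have exponent $1/2$. Yoon et al. [6] give a recent treatment of projection-type step sizes. Shen and Kılınç-Karzan [7] obtained $o(t^{-1/2})$ for parameter-free extragradient methods. The exponent $1/2$ is tight for the extragradient method when the operator may depend on the horizon [8], and for averaged iterations in infinite dimension [9].

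For semialgebraic data, the closest work is that of Borwein, Li and Tam [10]. They showed that an error bound with Hölder exponent $\nu<1$ makes averaged iterations converge at the rate $t^{-\nu/(2(1-\nu))}$. The corresponding residual exponent, $1/(2(1-\nu))$, tends to $1/2$ as $\nu\to0$. Finite length is known for descent methods through the Kurdyka-Łojasiewicz inequality [11], but problem (1) has no objective function. Faster general rates are available for other algorithms, such as anchored methods [12] and ellipsoid methods [13].

We show that, for a fixed operator, the method of [1] is faster than these estimates for projection methods suggest. Under the constraint qualification (A4) below, we prove two results.

- The exponent in the limit inferior exceeds $1/2$ by at least a constant multiple of $(\ln n)/n$ (Theorem 11).
- For semialgebraic or subanalytic data, the iterates converge at the rate $t^{-\nu/(1-\nu)}$ and the mean residual decays like $t^{-1/(1-\nu)}$, up to logarithms (Theorem 12). In particular, the trajectory has finite length.

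Section IV shows that these exponents are sharp in the senses stated in the abstract. It also extends the results to all averaged iterations in $\mathbb R^n$. To our knowledge they are new in that setting too. The constants depend on the operator, and we do not claim a better worst-case oracle complexity than [12], [13].

The proofs compare the iterates with a contraction semigroup, a classical device [14], [15]. A decay of order $1/t$ for such semigroups was known for subdifferentials [14] and for homogeneous operators [16]. Our main new tools are the near orthogonality of velocities at different time scales (Lemma 8) and a Łojasiewicz-type inequality for triples of points of a monotone operator (Lemma 9).

## II. ALGORITHM

Write $g_t=G(v_t)$ and $y_{t-1}=g_t-g_{t-1}$, and fix $\gamma>0$. The direction of [1] is $d_0=-g_0$ and

$$d_t=-g_t+\beta_td_{t-1}-\theta_ty_{t-1},\qquad \beta_t=\frac{\langle g_t,y_{t-1}\rangle}{\Delta_t},\quad \theta_t=\frac{\langle g_t,d_{t-1}\rangle}{\Delta_t}. \tag{2}$$

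After substitution of the auxiliary vectors used in [1], the denominator is

$$\Delta_t=\|d_{t-1}\|^2+\max\{0,\langle d_{t-1},y_{t-1}\rangle\}+\gamma\|g_t\|\|d_{t-1}\|.$$

*Remark 1:* By (2), $\langle g_t,d_t\rangle=-\|g_t\|^2$, so $\|d_t\|\ge\|g_t\|$. Hence $\|y_{t-1}\|\le\|g_t\|+\|d_{t-1}\|$ and $\Delta_t\ge\min\{1,\gamma\}\|d_{t-1}\|\|y_{t-1}\|$. Therefore

$$\|g_t\|\le\|d_t\|\le c_\gamma\|g_t\|,\qquad c_\gamma=1+2/\min\{1,\gamma\}. \tag{3}$$

*Definition 2:* Let $P_\Omega$ be the projection onto $\Omega$ and $N_\Omega$ its normal cone. For continuous monotone $G$, the operator $G+N_\Omega$ is maximal monotone. Set

$$J=(I+G+N_\Omega)^{-1},\qquad B=I-J.$$

A *flow line* is a solution of $U'=-B(U)$ on $[0,\infty)$.

The maps $J$ and $B$ are firmly nonexpansive, and $Bx\in(G+N_\Omega)(Jx)$ [14]. In particular,

$$D(x,y):=\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2. \tag{4}$$

For $v\in\Omega$ we have $v=J(v+G(v))$, so $\|Bv\|\le\|G(v)\|$. These objects are used only in the analysis.

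**Algorithm 1** ([1], with tolerance zero)

**Step 0.** Choose $v_0\in\Omega$, $\sigma,\mu,\gamma>0$, $\lambda\in(0,2)$ and $\rho\in(0,1)$. Put $t=0$.

**Step 1.** Stop if $g_t=0$.

**Step 2.** Form $d_t$ from (2).

**Step 3.** Let $\alpha_t$ be the largest $\alpha\in\{\mu,\mu\rho,\mu\rho^2,\dots\}$ with $-\langle G(v_t+\alpha d_t),d_t\rangle\ge\sigma\alpha\|d_t\|^2$.

**Step 4.** Put $w_t=v_t+\alpha_td_t$, $h_t=G(w_t)$ and

$$\zeta_t=\frac{\langle h_t,v_t-w_t\rangle}{\|h_t\|^2},\qquad \tau_t=\lambda\zeta_t,\qquad v_{t+1}=P_\Omega(v_t-\tau_th_t).$$

**Step 5.** Increase $t$ by one and return to Step 1.

## III. CONVERGENCE ANALYSIS

We use the following assumptions. The last is needed only for Theorem 12.

(A1) $G$ is monotone on $\mathbb R^n$.

(A2) $G$ is Lipschitz continuous on bounded sets.

(A3) The solution set $\Omega'$ of (1) is nonempty.

(A4) For every bounded set $K$ there is $\kappa$ such that $\|G(u)\|\le\kappa\|G(u)+\xi\|$ for all $u\in\Omega\cap K$ and $\xi\in N_\Omega(u)$.

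(A5) The restriction of $G$ to each ball, and the intersection of $\Omega$ with each ball, are definable in one polynomially bounded o-minimal structure on the real field.

*Remark 3:* Assumption (A4) is trivial for $\Omega=\mathbb R^n$. It also holds if $\Omega$ contains a ball of radius $\varrho$ about a solution $z$, because then

$$\varrho\|\xi\|\le\langle\xi,u-z\rangle\le\langle G(u)+\xi,u-z\rangle.$$

It holds with $\kappa=1$ if $\Omega=\mathbb R^n_+$ and $G_i(u)\le0$ whenever $u\in\Omega$ and $u_i=0$. Assumption (A5) covers semialgebraic data, and data built from real-analytic functions by finitely many maxima and minima.

We need three standard facts about such structures [17].

(F1) Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.

(F2) A definable function $f:(0,1)\to\mathbb R$ is $C^2$ near $0$. Either it vanishes near $0$, or $f(\varepsilon)\sim c\varepsilon^e$ with $c\ne0$. In the latter case $\varepsilon f'/f\to e$.

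(F3) If $f_1,f_2$ are continuous and definable on a compact set, and $f_1$ vanishes wherever $f_2$ does, then $|f_1|\le C|f_2|^\nu$ for some $C$ and $\nu\in(0,1)$.

Throughout, the algorithm is assumed not to stop. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on $G$, $\Omega$, $v_0$ and fixed parameters.

*Lemma 4:* Under (A1)–(A3), $\|v_t-z\|$ is nonincreasing for every $z\in\Omega'$, and $v_t$ converges to some $v^*\in\Omega'$. Moreover, there is $\tau_->0$ such that

$$\tau_-\le\tau_t\le2/\sigma,\qquad \|h_t\|+\|v_t-w_t\|\lesssim\|g_t\|\lesssim\zeta_t\|h_t\|. \tag{5}$$

*Proof:* Step 3 terminates by continuity. It gives $\langle h_t,v_t-w_t\rangle\ge\sigma\|v_t-w_t\|^2>0$, so $h_t\neq0$ and $\zeta_t\le1/\sigma$. For $z\in\Omega'$, monotonicity gives $\langle h_t,v_t-z\rangle\ge\zeta_t\|h_t\|^2$. Hence

$$\|v_{t+1}-z\|^2\le\|v_t-z\|^2-\lambda(2-\lambda)\zeta_t^2\|h_t\|^2. \tag{6}$$

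By (3) and (6), all iterates and trial points lie in a ball, on which $G$ has a Lipschitz constant $L$. A rejected step $\alpha$ satisfies $\|g_t\|^2<(L+\sigma)\alpha\|d_t\|^2$. Thus $\alpha_t\ge\min\{\mu,\rho/((L+\sigma)c_\gamma^2)\}$. Also,

$$\|h_t\|\le(1+L\mu c_\gamma)\|g_t\|,\qquad \zeta_t\|h_t\|^2\ge\sigma\alpha_t^2\|g_t\|^2.$$

These estimates give (5). Then (6) gives $\sum\|g_t\|^2<\infty$. Every cluster point is therefore a solution, and (6) shows that the sequence converges to it. ∎

From now on, $R=\|v_0-v^*\|$. For $r>0$ define

$$S_r(T)=\sup\{\|B(U(T))\|:\ U\text{ is a flow line with }\|U(0)-v^*\|\le r\}.$$

*Lemma 5:* Let $U$ be a flow line and $b=B\circ U$. Then $\|U-v^*\|$ and $\|b\|$ are nonincreasing, and $S_r(T)\le r/\sqrt{2T}$. For $\tau,T>0$,

$$\int_0^\infty D(U(t),U(t+\tau))\,dt\le\frac{\tau^2\|b(0)\|^2}{2},\qquad \frac1T\int_0^T\|b(t)-b(t+\tau)\|\,dt\le\frac{\tau\|b(0)\|}{\sqrt{2T}}. \tag{7}$$

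*Proof:* Two flow lines satisfy $\frac{d}{dt}\frac12\|U-V\|^2=-D(U,V)\le0$.

Take $V=U(\cdot+\tau)$. Dividing the distance by $\tau$ and letting $\tau\to0$ shows that $\|b\|$ is nonincreasing. Integration gives the first part of (7). The second part follows from (4) and the Cauchy-Schwarz inequality.

Taking $V\equiv v^*$ shows that $\|U-v^*\|$ is nonincreasing and that $T\|b(T)\|^2\le\frac12\|U(0)-v^*\|^2$. ∎

*Lemma 6:* Under (A1)–(A4), there are $c_1,C_1>0$ with the following property. For every $t$ and every flow line $U$ with $U(0)=z$ and $\|z-v^*\|\le R$,

$$\|v_{t+1}-U(\tau_t)\|^2\le\|v_t-z\|^2-c_1\|g_t\|^2+C_1\|Bz\|^2. \tag{8}$$

*Proof:* Omit the index $t$ from $g,h,w,\zeta,\tau$, and put $s=\|Bz\|$. Write $v_t-v_{t+1}=\tau f$. Then $f=h+\xi$ with $\xi\in N_\Omega(v_{t+1})$, and $\|f\|\le\|h\|$.

Let $x$ be any point of $U([0,\tau])$, and put $u=Jx$ and $a=Bx$. Then $a=G(u)+\xi'$ with $\xi'\in N_\Omega(u)$. We have $\|u-v^*\|\le R$, $\|a\|\le s$ and $\|u-z\|\le(1+\tau)s$. By (A4), $\|G(u)\|+\|\xi'\|\lesssim s$.

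Monotonicity gives $\langle h-G(u),w-u\rangle\ge0$ and $\langle\xi-\xi',v_{t+1}-u\rangle\ge0$. Consequently,

$$\langle f-a,v_t-u\rangle\ge\langle h-G(u),v_t-w\rangle+\tau\langle\xi-\xi',f\rangle.$$

Replacing $u$ by $z$ on the left and using (5), we obtain

$$\langle f-a,v_t-z\rangle\ge\zeta\|h\|^2+\tau\langle\xi,f\rangle-Cs(\|g\|+s).$$

The same inequality holds for the average $\bar a=(z-U(\tau))/\tau$ of the vectors $a$. Now expand $\|v_t-z-\tau(f-\bar a)\|^2$ and use

$$\|f\|^2-2\langle\xi,f\rangle=\|h\|^2-\|\xi\|^2\le\|h\|^2.$$

This gives

$$\|v_{t+1}-U(\tau)\|^2\le\|v_t-z\|^2-\lambda(2-\lambda)\zeta^2\|h\|^2+C's(\|g\|+s).$$

Inequality (8) follows from (5) and Young's inequality. ∎

The next lemma transfers any decay estimate for the flow to the algorithm.

*Lemma 7:* Assume (A1)–(A4). For all $t\ge0$ and $m\ge1$,

$$\sum_{i=t}^{t+m-1}\|g_i\|^2\lesssim m\|g_t\|^2. \tag{9}$$

There is also a constant $C_2$ such that, for all $k\ge0$ and $m\ge2$, some $t\in[k+m,\,k+C_2m\ln m]$ satisfies

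$$\|g_t\|\lesssim S_r(\tau_-m)+r/m,\qquad r=\|v_k-v^*\|. \tag{10}$$

*Proof:* Let $U$ start at $v_t$. Its speed is at most $\|Bv_t\|\le\|g_t\|$. Applying (8) $m$ times gives

$$\|v_{t+m}-U(\tau_t+\dots+\tau_{t+m-1})\|^2+c_1\sum_{i=t}^{t+m-1}\|g_i\|^2\le C_1m\|g_t\|^2. \tag{11}$$

This proves (9).

Put $S=S_r(\tau_-m)$ and

$$Z=\{z:\|z-v^*\|\le r,\ \|Bz\|\le S\},\qquad \psi_t=\operatorname{dist}(v_t,Z)^2.$$

The set $Z$ is compact, contains $v^*$ and is invariant under the flow. For $t\ge k$, the flow point in (11) belongs to $Z$. Thus (8) and (11) give

$$\psi_{t+1}\le\psi_t-c_1\|g_t\|^2+C_1S^2,\qquad \psi_{t+m}\le C_1m\|g_t\|^2.$$

Let $j\ge k$, and let $t$ minimize $\|g_t\|$ over $j\le t<j+m$. The last two inequalities imply

$$c_1m\|g_t\|^2\le\psi_j-\psi_{j+2m}+2C_1mS^2,\qquad \psi_{j+2m}\le C_1m\|g_t\|^2+C_1mS^2. \tag{12}$$

Eliminating $\|g_t\|$ yields

$$\psi_{j+2m}\le\chi\psi_j+CmS^2,\qquad \chi=\frac{C_1}{C_1+c_1}<1.$$

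Take $N=\lceil\ln m/\ln(1/\chi)\rceil$. Since $\psi_k\le r^2$, we get $\psi_{k+2Nm}\lesssim r^2/m+mS^2$. The first part of (12), with $j=k+2Nm$, proves (10). ∎

In the next three lemmas we translate $v^*$ to the origin.

*Lemma 8:* Suppose that $\eta\in(0,1/4)$ satisfies

$$\Big(\frac{1+2\eta}{1-2\eta}\Big)^n<\frac{1-4\eta}{4\eta}. \tag{13}$$

Then $\liminf_{T\to\infty}T^{1/2+\eta}S_R(T)=0$.

*Proof:* Suppose instead that $S_R(T)\gtrsim T^{-1/2-\eta}$ for all large $T$. Choose $q>(1+2\eta)/(1-2\eta)$ with $q^n<(1-4\eta)/(4\eta)$. For large $T$, put $T_i=T^{q^i}$ for $0\le i\le n$.

Take a flow line that starts in the ball of radius $R$ and has speed at least $S_R(2T_i)/2$ at time $2T_i$. Shift it by $T_i$. This gives $U_i$ and $b_i=B\circ U_i$ with

$$\|U_i\|\le R,\qquad \|b_i\|\lesssim T_i^{-1/2}\ \text{ on }[0,\infty),\qquad \|b_i\|\gtrsim T_i^{-1/2-\eta}\ \text{ on }[0,T_i]. \tag{14}$$

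Let $t_0,\dots,t_n$ be independent, with $t_i$ uniform on $[0,T_i]$. Fix $i<j$ and $\tau>0$, and write

$$x=U_i(t_i),\quad y=U_j(t_j),\quad y'=U_j(t_j+\tau).$$

The functions $b_i$ and $\langle b_i,U_i\rangle$ are the derivatives of $-U_i$ and $-\frac12\|U_i\|^2$. Hence

$$\|\mathbb E\,Bx\|+\mathbb E\langle Bx,x\rangle\lesssim1/T_i.$$

The same bounds hold for $y$ and $y'$, with $T_j$ in place of $T_i$. Expanding $D$ and using independence, we find

$$\mathbb E\,D(x,y)+\mathbb E\,D(x,y')\lesssim1/T_i.$$

Both random variables here are nonnegative. By (7) and (14),

$$\mathbb E\|By-By'\|\lesssim\tau/T_j,\qquad \mathbb E\|y-y'-\tau By\|\lesssim\tau^2/T_j.$$

Now use the identity

$$\langle Bx,y-y'\rangle=D(x,y')-D(x,y)+\langle By',y-y'\rangle-\langle By-By',x-y\rangle.$$

It gives $\mathbb E|\langle Bx,y-y'\rangle|\lesssim1/T_i+\tau/T_j$, and therefore

$$\mathbb E|\langle Bx,By\rangle|\lesssim\frac1{\tau T_i}+\frac1{T_j}+\frac{\tau}{T_i^{1/2}T_j}.$$

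Choose $\tau=T_j^{1/2}T_i^{-1/4}$. The lower bounds in (14) give

$$\mathbb E\frac{|\langle Bx,By\rangle|}{\|Bx\|\|By\|}\lesssim T_i^{\eta-1/4}T_j^{\eta}+T_i^{1/2+\eta}T_j^{\eta-1/2}.$$

Since $T_i^q\le T_j\le T_i^{q^n}$, both terms tend to zero by the choice of $q$.

For large $T$, some choice of the times therefore makes the Gram matrix of the $n+1$ unit vectors $b_i(t_i)/\|b_i(t_i)\|$ arbitrarily close to the identity. This is impossible in $\mathbb R^n$. ∎

Under (A5), $B$ is definable on the ball of radius $R$. Indeed, $a=Bx$ means that $u=x-a\in\Omega$ and $a-G(u)\in N_\Omega(u)$. The point $u$ lies in the same ball, and the normal cone depends only on $\Omega$ near $u$.

*Lemma 9:* Let $B$ be monotone and definable on the ball of radius $R$. There are $C>0$ and $\vartheta\in(0,1]$ with the following property. Suppose that $0<r\le R$, $s,\ell>0$, and

$$\|x_i\|\le r,\qquad\|Bx_i\|\le s,\qquad\|x_i-x_j\|\le\ell\qquad(1\le i,j\le3).$$

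Put $\Gamma=\langle Bx_2-Bx_1,x_2-x_3\rangle$ and $E=\sum_{i<j}D(x_i,x_j)$. Then

$$\Gamma\le Cs\ell\Big(\frac s\ell+\frac{rE}{s\ell^2}\Big)^{\vartheta}. \tag{15}$$

*Proof:* Let $\omega(\varepsilon)$ be the supremum of $\Gamma/(s\ell)$ over all such configurations with

$$s/\ell\le\varepsilon,\qquad E\le\varepsilon s\ell^2/r. \tag{16}$$

The function $\omega$ is definable and nondecreasing, with values in $[0,2]$. By (F2), it suffices to prove $\omega(0+)=0$.

Suppose that $\omega(0+)>\omega_0>0$. By (F1), there are configurations depending definably on $\varepsilon$ that satisfy (16) and $\Gamma\ge\omega_0s\ell$. Since $\Gamma\le4sr$, we have $\ell\lesssim r$. Hence $E=o(s\ell)$ as $\varepsilon\to0$.

Put $P_i=(x_i,Bx_i)$, and let a dot denote $\varepsilon\,d/d\varepsilon$. Define

$$H(x,b)=\langle x,b\rangle,\qquad Q((x,b),(x',b'))=\langle x,b'\rangle+\langle x',b\rangle.$$

Let $\delta=\sqrt\varepsilon\,\ell/r$, which tends to zero. Apply (F2) to each coordinate of $P_j$ and to its derivative. This gives $\dot P_j=(O(r),O(s))$ and, by Taylor's formula,

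$$P_j((1\pm\delta)\varepsilon)=P_j\pm\delta\dot P_j+\big(O(\delta^2r),O(\delta^2s)\big).$$

Monotonicity therefore yields

$$0\le H\big(P_j((1\pm\delta)\varepsilon)-P_i\big)=D(x_i,x_j)\pm\delta\,Q(P_j-P_i,\dot P_j)+O(\delta^2rs).$$

By (16), $D(x_i,x_j)\le\delta^2rs$. Using both signs, we obtain

$$Q(P_j-P_i,\dot P_j)=O(\delta rs)=o(s\ell)\qquad\text{for all }i,j.$$

Since $P_2-P_1=(P_3-P_1)-(P_3-P_2)$, it follows that

$$Q(P_2-P_1,\dot P_2-\dot P_3)=o(s\ell). \tag{17}$$

Polarization also gives

$$Q(P_2-P_1,P_2-P_3)=D(x_1,x_2)+D(x_2,x_3)-D(x_1,x_3)=o(s\ell). \tag{18}$$

Let $e_\ell$ and $e_s$ be the exponents of $\ell$ and $s$ in (F2). By (16), $e_s\ge e_\ell+1$. A bounded definable function $f$ has a limit at $0$ and satisfies $\dot f\to0$. Hence there are vectors $u,k,u',k'$ such that

$$\begin{aligned}
P_2-P_1&=\big(\ell(u+o(1)),\ s(k+o(1))\big),\\
P_2-P_3&=\big(\ell(u'+o(1)),\ s(k'+o(1))\big),\\
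\dot P_2-\dot P_3&=\big(\ell(e_\ell u'+o(1)),\ s(e_sk'+o(1))\big).
\end{aligned}$$

Equations (17) and (18) become

$$e_\ell\langle k,u'\rangle+e_s\langle u,k'\rangle=0,\qquad \langle k,u'\rangle+\langle u,k'\rangle=0.$$

Since $e_s\ne e_\ell$, we get $\langle k,u'\rangle=0$. But $\langle k,u'\rangle=\lim\Gamma/(s\ell)\ge\omega_0$, a contradiction. ∎

*Lemma 10:* If $B$ is definable on the ball of radius $R$, there is $M_0$ such that

$$S_r(T)\lesssim\frac{r(\ln T)^{M_0}}{T}\qquad(0<r\le R,\ T\ge2). \tag{19}$$

*Proof:* Let $U$ be a flow line with $\|U(0)\|\le r$. Put $b=B\circ U$ and $s=\|b(0)\|$, so that $s\le r$. We first show, for every $T>0$, that

$$\|b(T)\|\ge s/2\quad\Longrightarrow\quad sT\lesssim r(\ln(2+T))^{1/\vartheta}. \tag{20}$$

This is clear if $T$ is bounded or $sT\le r$. Suppose that $T$ is large and $sT>r$. Define

$$\varphi(\tau)=\frac1{T\tau}\int_0^T\langle b(t),U(t)-U(t+\tau)\rangle\,dt.$$

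We have $U(t)-U(t+\tau)=\int_0^\tau b(t+u)\,du$, and $\|b\|\ge s/2$ on $[0,T]$. So (7) and $\|U\|\le r$ give

$$\frac{s^2}4-\frac{s^2\tau}{\sqrt{2T}}\le\varphi(\tau)\le\frac{2sr}{\tau}. \tag{21}$$

Put $W(t)=U(t)-U(t+\tau)$. Then

$$\varphi(\tau)-\varphi(2\tau)=\frac1{2T\tau}\int_0^T\langle b(t),W(t)-W(t+\tau)\rangle\,dt.$$

Since $|\langle b,W\rangle|\le s^2\tau$, shifting the integral of $\langle b,W\rangle$ by $\tau$ changes it by at most $2s^2\tau^2$. Therefore

$$\varphi(\tau)-\varphi(2\tau)\le\frac1{2T\tau}\int_0^T\langle b(t+\tau)-b(t),W(t+\tau)\rangle\,dt+\frac{s^2\tau}T.$$

The integrand is the quantity $\Gamma$ of Lemma 9 for the points $U(t)$, $U(t+\tau)$, $U(t+2\tau)$, with $\ell=2s\tau$. By (7), $\int_0^TE\,dt\le3s^2\tau^2\le\ell^2$. Inequality (15) and Jensen's inequality now give

$$\varphi(\tau)-\varphi(2\tau)\le Cs^2\Big(\tau^{-\vartheta}+\Big(\frac r{sT}\Big)^\vartheta\Big)+\frac{s^2\tau}T. \tag{22}$$

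Fix $\tau_*\ge1$ with $C\sum_{j\ge0}(2^j\tau_*)^{-\vartheta}\le1/32$. We may assume that $\tau_*/\sqrt{2T}\le1/32$. Choose $N$ with $T/64<2^N\tau_*\le T/32$. Sum (22) over $\tau=2^j\tau_*$ for $0\le j<N$, and use (21) at both ends. The result is

$$\frac14-\frac3{32}\le CN\Big(\frac r{sT}\Big)^\vartheta+\frac{128r}{sT}.$$

Since $N\lesssim\ln T$ and $r/(sT)<1$, this proves (20).

Finally, for $T\ge2$, divide $[0,T]$ into $\lceil\log_2T\rceil$ equal intervals. If the speed at least halves on every interval, then $\|b(T)\|\le r/T$. Otherwise (20) applies on one of them. In both cases (19) holds with $M_0=1+1/\vartheta$. ∎

*Theorem 11:* Assume (A1)–(A4), and let $\{v_t\}$ be an infinite sequence generated by Algorithm 1. For every $\eta\in(0,1/4)$ satisfying (13),

$$\liminf_{t\to\infty}\,t^{1/2+\eta}\|G(v_t)\|=0. \tag{23}$$

In particular, (23) holds for $\eta=\ln(n+1)/(10n)$.

*Proof:* Inequality (13) is strict, so it also holds for some $\eta'\in(\eta,1/4)$. By Lemma 8, there are arbitrarily large $T$ with $S_R(T)\le T^{-1/2-\eta'}$.

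Apply (10) with $k=0$ and $m=\lceil T/\tau_-\rceil$. This gives $t\in[m,C_2m\ln m]$ with $\|g_t\|\lesssim m^{-1/2-\eta'}$. Along these indices, $t^{1/2+\eta}\|g_t\|\to0$.

For the stated value we have $\eta<0.07$. The left side of (13) is then at most $\exp(4n\eta/(1-4\eta^2))\le\sqrt{n+1}$. Since $\ln(n+1)\le\sqrt n$, the right side is at least $2.5\sqrt n-1>\sqrt{n+1}$. ∎

*Theorem 12:* Assume (A1)–(A5), and let $\{v_t\}$ be an infinite sequence generated by Algorithm 1, with limit $v^*$. There is $\nu\in(0,1)$ such that

$$\operatorname{dist}(v,\Omega')\lesssim\|G(v)\|^\nu\qquad(v\in\Omega,\ \|v-v^*\|\le R). \tag{24}$$

For every such $\nu$ there is $M$ such that, for $t\ge2$,

$$\Big(\frac1t\sum_{i=t}^{2t}\|G(v_i)\|^2\Big)^{1/2}\lesssim\frac{(\ln t)^M}{t^{1/(1-\nu)}}, \tag{25}$$

$$\|v_t-v^*\|\le\sum_{i\ge t}\|v_{i+1}-v_i\|\lesssim\sum_{i\ge t}\|G(v_i)\|\lesssim\frac{(\ln t)^M}{t^{\nu/(1-\nu)}}. \tag{26}$$

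In particular, the trajectory has finite length, and $\min_{i\le t}\|G(v_i)\|=O(t^{-1-\delta})$ for every $\delta<\nu/(1-\nu)$.

*Proof:* The bound (24) follows from (F3). Put $r_t=\|v_t-v^*\|$. Every $z\in\Omega'$ satisfies $\|v^*-z\|\le\|v_t-z\|$, so $r_t\le2\operatorname{dist}(v_t,\Omega')$.

For a large integer $T$, apply (10) with $k=T$ and $m=\lfloor T/(C_2\ln T)\rfloor$. Lemma 10 gives an index $t'\in[T,2T]$ with

$$\|g_{t'}\|\lesssim r_T\,\epsilon_T,\qquad \epsilon_T=(\ln T)^{M_0+1}/T. \tag{27}$$

By (24), $r_{2T}\le r_{t'}\lesssim(r_T\epsilon_T)^\nu$. Set $a_T=r_T\epsilon_T^{-\nu/(1-\nu)}$. Since $\epsilon_T/\epsilon_{2T}\le2$, we obtain $a_{2T}\le Ca_T^\nu$. As $\nu<1$, the numbers $a_T$ are bounded along the powers of two. Monotonicity of $r_T$ then gives $r_T\lesssim\epsilon_T^{\nu/(1-\nu)}$ for all large $T$.

Thus (27) becomes $\|g_{t'}\|\lesssim\epsilon_T^{1/(1-\nu)}$. Take $T=\lfloor t/2\rfloor$ and apply (9) from the index $t'$. This proves (25) with $M=(M_0+1)/(1-\nu)$.

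By (5), $\|v_{i+1}-v_i\|\lesssim\|g_i\|$. Applying the Cauchy-Schwarz inequality and (25) on the intervals $[2^jt,2^{j+1}t]$, and summing over $j\ge0$, proves (26). ∎

## IV. EXAMPLES AND APPLICATION

We test the sharpness of the theorems on three problems for which the iterates can be estimated directly. The parameters of Algorithm 1 are arbitrary but fixed.

*Problem 1 (the exponents of Theorem 12 are sharp):* Let $\Omega=\mathbb R$ and $G(v)=|v|^{p-1}v$, where $p>1$ is rational. Then (A1)–(A5) hold, and (24) holds with $\nu=1/p$.

Here $d_t=-g_t$. For small $v_0>0$, the iteration is $v_{t+1}=v_t-\lambda\alpha_tv_t^p$, with $\alpha_t$ bounded above and away from zero. Hence

$$v_t\asymp t^{-1/(p-1)}=t^{-\nu/(1-\nu)},\qquad G(v_t)\asymp t^{-1/(1-\nu)}.$$

*Problem 2 (a constraint qualification is needed):* Let $p\ge2$ be even, and put

$$G(x,y)=(0,\max\{y,0\}),\qquad \Omega=\{(x,y):y\ge x^p\}.$$

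Assumptions (A1)–(A3) and (A5) hold. Start at $(x_0,x_0^p)$ with $x_0>0$ small. Again $d_t=-g_t$, and Step 3 forces $\alpha_t<1$.

The projection of $(x_t,(1-\lambda\alpha_t)x_t^p)$ onto $\Omega$ is a boundary point $(x_{t+1},x_{t+1}^p)$ satisfying

$$x_t-x_{t+1}=px_{t+1}^{p-1}\big(x_{t+1}^p-(1-\lambda\alpha_t)x_t^p\big),$$

where the last factor is positive. Thus $0<x_{t+1}<x_t$ and $x_t-x_{t+1}\le2px_t^{2p-1}$. It follows that $\|G(v_t)\|\gtrsim t^{-p/(2p-2)}$. This exponent tends to $1/2$ as $p\to\infty$.

*Problem 3 (the order in Theorem 11 is sharp, and (A5) is needed in Theorem 12):* Let $n\ge2$, $\Omega=\mathbb R^n$ and $m=\lfloor n/2\rfloor$. We work in $\mathbb C^m$ and set $G$ equal to zero in any remaining coordinate. For $\varrho>0$ define

$$f(r)=\min\{\max\{r-\varrho,0\},\varrho\},\qquad \Phi_\varrho(z)=f(|z|)\frac z{|z|}+\mathrm i\,\frac{f(|z|)^2}{4\varrho^2}\,z,$$

with $\Phi_\varrho(0)=0$. Put $A=f^2/(4\varrho^2)$. In the polar frame, the Jacobian of $\Phi_\varrho$ is

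$$\begin{pmatrix}f'&-A\\ A+rA'&f/r\end{pmatrix}.$$

Its norm is at most $2$. Its symmetric part is positive semidefinite: for $\varrho<r<2\varrho$ this reduces to $r^3f\le16\varrho^4$, and elsewhere $A'=0$. So $\Phi_\varrho$ is monotone and $2$-Lipschitz.

Fix $q>1$ and a small $\varepsilon>0$. For $k\ge0$ put

$$a_k=\varepsilon^{q^k},\qquad r_k=a_k^{1/(q^m-1)},\qquad\text{so that}\quad r_{k+m}=a_kr_k.$$

For $0\le j<m$, let $G$ act on the $j$th complex coordinate by

$$G^j=\sum_{k\equiv j\ (\mathrm{mod}\ m)}a_k\Phi_{r_{k+m}},$$

and start that coordinate at $r_j$. Then $G$ is monotone, $G(0)=0$, and its Lipschitz constant $L\le2\sum a_k$ is as small as we wish.

We claim that $|d_t^j|\le2|g_t^j|$ for all $j$ and $t$. This is true for $t=0$. If it holds at $t$, then for small $L$,

$$|h_t^j|\le2|g_t^j|,\qquad |y_t^j|\le\frac{4L}\sigma|g_t^j|,\qquad |\beta_{t+1}|\le\frac{4L}{\sigma\gamma},\qquad|\theta_{t+1}|\le\frac1\gamma.$$

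Hence $|d_{t+1}^j+g_{t+1}^j|\le\frac12|g_t^j|\le|g_{t+1}^j|$, which proves the claim. In particular, for small $L$, both $v_{t+1}^j$ and $w_t^j$ lie within $|v_t^j|/4$ of $v_t^j$.

Fix $k\equiv j\pmod m$. The terms of $G^j$ with index below $k$ vanish on $|z|\le r_k$. For small $\varepsilon$ we therefore have

$$|G^j(z)|\le4a_kr_k,\qquad\langle G^j(z),z\rangle\le2a_k^2r_k^2\qquad(|z|\le r_k).$$

The angular components of all terms have the same sign, so $|G^j(z)|\ge a_kr_k/16$ for $|z|\ge r_k/4$.

While $|v_t^j|\le r_k/2$, one iteration decreases $|v_t^j|^2$ by at most

$$2\tau_t\big(\langle h_t^j,w_t^j\rangle+\langle h_t^j,v_t^j-w_t^j\rangle\big)\lesssim a_k^2r_k^2.$$

An iteration from $|v_t^j|>r_k/2$ ends at modulus at least $3r_k/8$. Reaching modulus below $r_k/4$ therefore takes more than $ca_k^{-2}$ iterations, with $c>0$ independent of $k$. Consequently,

$$\|G(v_t)\|\ge\tfrac1{16}\,a_k^{q^m/(q^m-1)}\qquad(0\le t\le ca_k^{-2}). \tag{28}$$

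First take $q^m=m+1$. For $ca_{k-1}^{-2}<t\le ca_k^{-2}$ we have $a_k\gtrsim t^{-q/2}$. So (28) gives, for all large $t$,

$$\|G(v_t)\|\gtrsim t^{-e_n},\qquad e_n=\frac{(m+1)^{1+1/m}}{2m}=\frac12+(1+o(1))\frac{\ln n}n.$$

Together with Theorem 11, this shows that the best exponent in (23) is $\frac12+\Theta((\ln n)/n)$ as $n\to\infty$.

Next take $n=2$ and $q>2$. At the times $t=\lfloor ca_k^{-2}\rfloor$, (28) gives

$$\min_{i\le t}\|G(v_i)\|\gtrsim t^{-q/(2q-2)}.$$

Hence $\sum\|G(v_t)\|=\infty$, and (A5) cannot be omitted from Theorem 12. The exponent here tends to $1/2$ as $q\to\infty$. Thus the limit inferior in Theorem 11 cannot be replaced by a bound on the best residual that holds at all large times.

### A. AVERAGED ITERATIONS

The same argument applies to the proximal point, forward-backward and Douglas-Rachford methods whenever their iteration maps are averaged.

*Corollary 13:* Let $F=(1-a)I+aF_0$, where $0<a<1$ and $F_0:\mathbb R^n\to\mathbb R^n$ is nonexpansive with a fixed point. Let $x_{t+1}=Fx_t$, with limit $x^*$. Then

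$$\liminf_{t\to\infty} t^{1/2+\eta}\|x_{t+1}-x_t\|=0$$

for $\eta$ as in Theorem 11.

Suppose also that $F$ is semialgebraic, or definable on balls as in (A5). Then $\operatorname{dist}(x,\operatorname{Fix}F)\lesssim\|x-Fx\|^\nu$ holds on the ball $\|x-x^*\|\le\|x_0-x^*\|$ for some $\nu\in(0,1)$. For every such $\nu$ there is $M$ such that, for $t\ge2$,

$$\|x_{t+1}-x_t\|\lesssim\frac{(\ln t)^M}{t^{1/(1-\nu)}},\qquad\|x_t-x^*\|\lesssim\frac{(\ln t)^M}{t^{\nu/(1-\nu)}}.$$

*Proof:* The map $B=(I-F_0)/2$ is firmly nonexpansive. With $\tau=2a$ and $g_t=Bx_t$, we have $x_{t+1}=x_t-\tau g_t$. The distance to each fixed point and the norm $\|g_t\|$ are nonincreasing.

Let $U$ be a flow line of this $B$ starting at $z$, and put $s=\|Bz\|$. For $x\in U([0,\tau])$, inequality (4) and $\|x-z\|\le\tau s$ give

$$\langle g_t-Bx,x_t-z\rangle\ge\|g_t\|^2-Cs(\|g_t\|+s).$$

Averaging and expanding as in Lemma 6 proves (8), because $\tau(2-\tau)>0$. The proofs of Lemma 7 and Theorems 11 and 12 now apply unchanged. Since $\|g_t\|$ is nonincreasing, (25) bounds the last iterate. ∎

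## V. CONCLUSION

Under a constraint qualification, we have strengthened the convergence theorem of [1] for the unmodified algorithm. For general monotone, locally Lipschitz operators, the optimal exponent in the limit inferior is $\frac12+\Theta((\ln n)/n)$. For semialgebraic or subanalytic data, the trajectory has finite length, and the exponents obtained from a Hölder error bound are twice the standard ones and cannot be increased.

We have not determined the exact constant in the first result, or whether the logarithms in the second can be removed. We also do not know whether the mean bound (25) holds for each individual iterate of Algorithm 1.
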